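# Compressive spectral embedding: sidestepping the product of order and dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The compressive spectral embedding of Ramasamy and Madhow preserves spectral distances, to relative error $\epsilon$ and additive error $\delta$, by passing $d=O(\epsilon^{-2}\log n)$ random vectors through one polynomial filter of order $L$. This takes $Ld$ matrix-vector products. We show that most of the vectors need only a much coarser filter. For Lipschitz weight functions and $\delta\le\epsilon$, the count falls from $O(\epsilon^{-2}\delta^{-1}\log n)$ to $O(\epsilon^{-1}\delta^{-1}\log n)$, with the same order of embedding dimension. We prove that this is optimal up to a constant factor among all adaptive randomized algorithms, once $n$ is polynomially large in $1/\delta$. We obtain matching bounds for every Hölder exponent other than $1/2$ as well. At the price of a factor $\log(1/\epsilon)$, the embedding consists simply of filtered random vectors and takes nearly linear time. Finally, one non-adaptive sketch is optimal for every continuous weight function, up to polylogarithmic factors in cost and constant factors in accuracy.

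## 1 Introduction

Clustering, classification and similarity search often start from a spectral embedding and then use only the distances between embedded points. Ramasamy and Madhow [1] showed that these distances can be approximated from matrix-vector products, without computing any eigenvectors. In this paper, we reduce the number of products and prove that the reduced number is optimal.

Let $S$ be a symmetric $n\times n$ matrix with $\|S\|\le1$, with $\mathcal T$ non-zeros and eigenpairs $(\lambda_l,\mathbf v_l)$. A weight function $f$ embeds index $p$ as row $p$ of $[f(\lambda_1)\mathbf v_1\cdots f(\lambda_n)\mathbf v_n]$. For distinct coordinate vectors $\mathbf i_p,\mathbf i_q$, we call $x=(\mathbf i_p-\mathbf i_q)/\sqrt2$ a *pair*. The distance between the two rows is $\sqrt2\rho$, where $\rho=\|f(S)x\|$. A matrix $\widetilde E$ is an *$(\epsilon,\delta)$-embedding* if
$$\big|\,\|\widetilde E^Tx\|-\rho\,\big|\le\epsilon\rho+\delta\quad\text{for every pair }x.\tag{1}$$

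Theorem 1 of [1] starts from a polynomial of order $L$ that is within $\delta$ of $f$ on the spectrum, and applies it to $d=O(\epsilon^{-2}\log n)$ random vectors. With probability $1-n^{-\beta}$, it gives
$$\sqrt{1-\epsilon}\,(\rho-\delta)\le\|\widetilde E^Tx\|\le\sqrt{1+\epsilon}\,(\rho+\delta).$$
This is equivalent to (1) up to constant factors in $\epsilon$ and $\delta$. The cost is $Ld$ products, so the two accuracy requirements multiply.

**Approach and Contributions:** We ask: "How many products with $S$ does an $(\epsilon,\delta)$-embedding require?" Call $f$ *$\alpha$-Hölder*, for $0<\alpha\le1$, if $|f(\lambda)-f(\lambda')|\le|\lambda-\lambda'|^\alpha$. The table gives worst-case counts divided by $\log n$. It assumes $\delta\le\epsilon$, which loses only constants when $|f|\le1$.

| Weight function | Bound of [1] | This paper (upper and lower bound) |
|---|---|---|
| Lipschitz | $\epsilon^{-2}\delta^{-1}$ | $\epsilon^{-1}\delta^{-1}$ |
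| $\alpha$-Hölder, $\alpha>1/2$ | $\epsilon^{-2}\delta^{-1/\alpha}$ | $\epsilon^{-2}(\epsilon/\delta)^{1/\alpha}$ |
| $\alpha$-Hölder, $\alpha<1/2$ | $\epsilon^{-2}\delta^{-1/\alpha}$ | $\delta^{-1/\alpha}$ |
| Threshold in a spectral gap $\tau$, $\delta=\epsilon$ | $\epsilon^{-2}\tau^{-1}\log(1/\epsilon)$ | $\epsilon^{-2}\tau^{-1}$ |

Three observations lead to these results.

- Fine corrections to a filter are small, so few random vectors suffice to measure them. Theorem 1 exploits this for arbitrary $f$, and its cost is always $O(Ld)$.
- For Hölder $f$, the corrections to $f^2$ can be made nonnegative. Each then has its own Euclidean coordinates, and no post-processing is needed (Theorem 2).
- An adaptive algorithm making $Q$ products explores a shift-invariant space of vector polynomials of dimension at most $2Q$. Such a space cannot concentrate on a short part of the spectrum. This gives the lower bounds (Theorem 3), and a sketch that is nearly optimal for each individual continuous $f$ (Theorem 4).

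## 2 Related work

Filtered random vectors have been used for spectral clustering [2], eigenspace approximation [3] and graph kernel features [4]. These methods apply a common filter to all vectors. We know of no earlier bound for (1) that avoids the product $Ld$.

Spending fewer samples on finer approximations is the multilevel Monte Carlo principle of Heinrich and Giles [5]. The closest application is that of Hallman and Troester [6], who estimate $\operatorname{tr}f(S)$ from Chebyshev approximations of several orders; see also the random truncation of [7]. These works estimate spectral sums and their gradients. We need an error that scales with each individual distance, and an output that is a Euclidean point set. Our increasing polynomial approximations are in the spirit of Nacu and Peres [8]. Fitting points to distances by semidefinite programming follows [9].

For lower bounds, Chewi et al. [10] simulate $Q$ adaptive products by a block Krylov method with about $Q^2$ vectors. This approach gives bounds of the order of the polynomial degree for spectral sums [11] and spectral densities [12]. The quadratic loss prevents it from resolving a tradeoff between degree and number of vectors. Simchowitz, El Alaoui and Recht [13] prove such a tradeoff for the different problem of finding eigenvectors.

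We borrow the conditioning of a Haar matrix from [10, 11, 14], and the closest-pair test of Section 5 from the convex approach of Donoho [15]. The operator identity in Section 4.1 is classical in the theory of model spaces.

## 3 Algorithm

We fix $\beta>0$. "With high probability" means with probability at least $1-n^{-\beta}$. Constants $c,C$ depend only on $\beta$ and $\alpha$, and may change from line to line. We assume $1/n\le\epsilon\le1/2$ and $\delta>0$, and write $X_+=\max(X,0)$.

### 3.1 Compressive estimates

For a standard Gaussian vector $g$ and a symmetric matrix $A$, the Hanson–Wright inequality [16, Theorem 6.2.1] states
$$\Pr\big(|g^TAg-\operatorname{tr}A|>t\big)\le2\exp\big(-c\min\{t^2/\|A\|_F^2,\ t/\|A\|\}\big).\tag{2}$$
Let $\eta\le1$, and let $\Omega$ have $d=\lceil C\eta^{-2}\log n\rceil$ columns of independent $N(0,1/d)$ entries. We call $\Omega$ an *$\eta$-projection*. By (2), fixed vectors $a,b$ satisfy the Johnson–Lindenstrauss bound
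$$|\langle\Omega^Ta,\Omega^Tb\rangle-\langle a,b\rangle|\le\eta\|a\|\|b\|\tag{3}$$
except with probability $n^{-\beta-10}$. This allows a union bound over all uses of (3) below.

*From squares to distances:* For $A\ge0$, the difference $|\sqrt{X_+}-A|$ is at most both $|X-A^2|/A$ and $|X-A^2|^{1/2}$. Suppose $|A-\rho|\le6\delta$. If $\rho\ge12\delta$, then $A\ge(\rho+\delta)/3$. Otherwise $(\rho+\delta)(\epsilon\rho+\delta)\le(13\delta)^2$. This proves:

**Lemma 1.** *If $A\ge0$, $|A-\rho|\le6\delta$ and $|X-A^2|\le\gamma(\rho+\delta)(\epsilon\rho+\delta)$, then $|\sqrt{X_+}-A|\le13\max(\gamma,\sqrt\gamma)(\epsilon\rho+\delta)$.*

*From distances to points:* Put $\epsilon'=\epsilon/20$, and suppose that $|\hat\rho-\rho|\le\epsilon'\rho+\delta'$ for all pairs. Find $G\succeq0$ such that, for all pairs,
$$\Big(\frac{(\hat\rho-\delta')_+}{1+\epsilon'}\Big)^2\le x^TGx\le\Big(\frac{\hat\rho+\delta'}{1-\epsilon'}\Big)^2.$$
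This semidefinite program is feasible, since $f(S)^2$ is a solution. Any solution has $|\sqrt{x^TGx}-\rho|\le2.1(\epsilon'\rho+\delta')$. Returning $G^{1/2}\Omega$ for an $\epsilon'$-projection $\Omega$ gives:

**Lemma 2.** *Estimates with $|\hat\rho-\rho|\le\epsilon\rho/20+\delta'$ for all pairs yield an $(\epsilon,2.5\delta')$-embedding of dimension $O(\epsilon^{-2}\log n)$, except with probability $n^{-\beta-8}$. No further access to $S$ is needed.*

### 3.2 A ladder of polynomial approximations

Put $J=\lceil\log_2(1/\epsilon)\rceil$. For $0\le j\le J$ and a small constant $c_1$, define
$$r_j=2^j\delta,\qquad\kappa_j=(1+\min\{j,J-j\})^{-2},\qquad\eta_j=c_1\kappa_j2^{-j}.$$
Let $\Omega_j$ be an $\eta_j$-projection. It has $d_j=O(4^j\kappa_j^{-2}\log n)$ columns. Note that
$$\sum_j\kappa_j\le4,\qquad\sum_jd_j=O(\epsilon^{-2}\log n).$$

Let $p_j$ be a polynomial of order $L_j$ within $r_j$ of $f$ on the spectrum. We may assume $L_0\ge L_1\ge\cdots$, since $p_j$ can always serve as $p_{j+1}$.

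> **Algorithm 1: Multilevel embedding**
> 1. For each $j$, compute $p_j(S)\Omega_j$ and, if $j<J$, also $p_{j+1}(S)\Omega_j$. Together these take $L_jd_j$ products.
> 2. For each pair $x$, read off $N_j=\|\Omega_j^Tp_j(S)x\|^2$ and $N_j'=\|\Omega_j^Tp_{j+1}(S)x\|^2$.
> 3. Let $t\le J$ be the largest index with $r_t\le\sqrt{N_0}+\delta$. Set $X=N_t+\sum_{j<t}(N_j-N_j')$ and $\hat\rho=\sqrt{X_+}$.
> 4. Convert the estimates to points by Lemma 2.

The stopping level $t$ depends on the pair. This keeps the noise of coarse filters out of small distances.

### 3.3 Performance guarantees

Fix a pair and put $a_j=p_j(S)x$. Then
$$|\|a_j\|-\rho|\le r_j,\qquad\|a_j-a_{j+1}\|\le3r_j,\qquad\|a_j+a_{j+1}\|\le2\rho+3r_j.$$
Apply (3) at every level, to $N_j$ and to $N_j-N_j'=\langle\Omega_j^T(a_j-a_{j+1}),\Omega_j^T(a_j+a_{j+1})\rangle$. Whatever the value of $t$, the exact quantities telescope, so
$$|X-\|a_0\|^2|\le\eta_t(\rho+r_t)^2+\sum_{j<t}3\eta_jr_j(2\rho+3r_j).\tag{4}$$

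Since $\eta_0\le1/2$, we have $(\rho+\delta)/2\le\sqrt{N_0}+\delta\le3(\rho+\delta)$. Hence $r_t\le3(\rho+\delta)$. As $\eta_jr_j=c_1\kappa_j\delta$, the sum in (4) is at most $132c_1\delta(\rho+\delta)$.

The first term is at most $16\eta_t(\rho+\delta)^2$. If $t=J$, then $\eta_t\le c_1\epsilon$. If $t<J$, then $\rho+\delta<4r_t$, so $\eta_t\le4c_1\delta/(\rho+\delta)$. In both cases,
$$|X-\|a_0\|^2|\le200c_1(\rho+\delta)(\epsilon\rho+\delta).$$
For small $c_1$, Lemma 1 gives $|\hat\rho-\rho|\le\epsilon\rho/20+1.05\delta$. Lemma 2 now proves our first result.

**Theorem 1.** *Let $f$ be arbitrary. For $0\le j\le J$, suppose a polynomial of order $L_j$ is given that is within $2^j\delta$ of $f$ on the spectrum of $S$. With high probability, Algorithm 1 returns an $(\epsilon,3\delta)$-embedding of dimension $O(\epsilon^{-2}\log n)$. It makes $L_0$ passes over $S$, and its number of products is*
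$$O\Big(\log n\sum_{j=0}^J4^j\kappa_j^{-2}L_j\Big).\tag{5}$$

The sum (5) is always $O(L_0\epsilon^{-2}\log n)$, the bound of [1]. For $\alpha$-Hölder $f$ and $\delta\le\epsilon$, Jackson's theorem gives $L_j=O(r_j^{-1/\alpha})$. If $\alpha\ne1/2$, the sum is then dominated by its first or last term. An $(\epsilon,\delta)$-embedding therefore takes $O(Q_\alpha)$ products, where
$$Q_\alpha=\delta^{-1/\alpha}\max\{1,\epsilon^{1/\alpha-2}\}\log n.$$
At $\alpha=1/2$, there is an extra power of $\log(1/\epsilon)$.

A threshold function can be approximated to error $r<1/2$, outside a gap of width $\tau$, with order $O(\tau^{-1}\log(1/r))$ [17, Lemma 25]. For $\delta=\epsilon/3$ this gives $L_j=O((1+J-j)/\tau)$, so (5) is $O(\epsilon^{-2}\tau^{-1}\log n)$.

### 3.4 Choosing nonnegative approximations

Step 1 of Algorithm 1 takes time nearly linear in $\mathcal T+n$, and each distance query then takes $O(\epsilon^{-2}\log n)$ operations. Step 4, however, solves a semidefinite program. We now remove that step for $\alpha$-Hölder $f$ and $\delta\le\epsilon$.

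We use the kernel
$$K_{M,m}(t)=\Big(\frac{\sin(Mt/2)}{M\sin(t/2)}\Big)^{2m}\le\min\Big\{1,\Big(\frac{\pi}{M|t|}\Big)^{2m}\Big\},\qquad|t|\le\pi.\tag{6}$$
It is a nonnegative trigonometric polynomial of degree $m(M-1)$ with value $1$ at $0$. No Fourier coefficient exceeds its mean, so its integral is at least $\pi/(mM)$.

*Approximating from below:* Extend $f$ by constants to $[-2,2]$. Put $\tau_j=r_j^{1/\alpha}/2$. Let $K_j$ be (6) with $M=\lceil4\pi/\tau_j\rceil$ and $m=j+3$, normalized to have integral one. Define
$$A_j(2\cos\theta)=\int_{-\pi}^{\pi}\big(|f(2\cos(\theta+t))|-4r_j\big)_+^2K_j(t)\,dt.$$
The right side is an even trigonometric polynomial. Thus $A_j$ is a polynomial of order $O((j+1)r_j^{-1/\alpha})$.

Shifting $\theta$ by $t$ changes $|f(2\cos\theta)|$ by at most $r_j+g(t)$, where $g(t)=r_j(|t|/\tau_j)\mathbf 1_{|t|>\tau_j}$. By (6),
$$\int g^2K_j\le r_j^2\,\frac{2m}{2m-3}\Big(\frac{\pi}{M\tau_j}\Big)^{2m-1}\le e_j^2,\qquad e_j:=2^{-j-4}\delta.$$
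Minkowski's inequality in $L^2(K_j)$ now gives, on $[-2,2]$,
$$(|f|-5r_j)_+-e_j\le\sqrt{A_j}\le(|f|-3r_j)_++e_j.\tag{7}$$

Set $q_J=A_J$, and $q_j=A_j-A_{j+1}+e_{j+1}^2$ for $j<J$. These polynomials are nonnegative on $[-2,2]$. Indeed, where $|f|\le6r_j$, (7) gives $A_{j+1}\le e_{j+1}^2$. Elsewhere it gives $\sqrt{A_j}-\sqrt{A_{j+1}}\ge r_j-e_j-e_{j+1}>0$.

Inequality (7) also gives $\sqrt{A_j}-\sqrt{A_{j+1}}\le8r_j$ and $\sqrt{A_j}+\sqrt{A_{j+1}}\le2(|f|+e_j)$. Writing $q=\sum_jq_j=A_0+\sum_{j=1}^Je_j^2$, we obtain
$$q_j\le16r_j(|f|+\delta)\ \ (j<J),\qquad q_J\le(|f|+\delta)^2,\qquad\big|\sqrt q-|f|\big|\le6\delta.\tag{8}$$

*Taking square roots:* By the Markov–Lukács theorem [18, §1.21], a polynomial of order at most $2L$ that is nonnegative on $[-2,2]$ equals $u^2+(4-\lambda^2)v^2$, with $u,v$ of order at most $L$. Write $q_j=u_j^2+(4-\lambda^2)v_j^2$. A Taylor polynomial $s$ of $\sqrt{4-\lambda^2}$, of order $O(\log(1/\epsilon))$, satisfies $|s^2/(4-\lambda^2)-1|\le\epsilon$ on $[-1,1]$. Form the embedding by concatenating blocks:
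$$\widetilde E=\big[\,u_j(S)\Omega_j\quad s(S)v_j(S)\Omega_j\,\big]_{j=0}^J.\tag{9}$$

Let $A^2=x^Tq(S)x$ with $A\ge0$. Then $|A-\rho|\le6\delta$ by (8). Using (3), (8) and $x^T|f|(S)x\le\rho$, we get
$$\big|\|\widetilde E^Tx\|^2-A^2\big|\le\epsilon A^2+2\sum_j\eta_j\,x^Tq_j(S)x\le C(\rho+\delta)(\epsilon\rho+\delta).$$
By Lemma 1, (9) is a $(C\epsilon,C\delta)$-embedding. Each column at level $j$ costs $O(r_j^{-1/\alpha}\log(1/\epsilon))$ products, since $r_j\le2$. Rescaling $\epsilon$ and $\delta$ proves:

**Theorem 2.** *Let $f$ be $\alpha$-Hölder with $\alpha\ne1/2$, and let $\delta\le\epsilon$. With high probability, construction (9) gives an $(\epsilon,\delta)$-embedding of dimension $O(\epsilon^{-2}\log n)$ from $O(Q_\alpha\log(1/\epsilon))$ products. The polynomials do not depend on $S$. Given them, the columns can be computed in parallel, with $O((\mathcal T+n)Q_\alpha\log(1/\epsilon))$ operations in total.*

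### 3.5 Embedding general matrices

A rectangular matrix $A$ with $\|A\|\le1$ is handled by the dilation $S=[0\ A^T;\,A\ 0]$ of [1]. With the weight $f(|\lambda|)$, the filtered matrix is block diagonal, with blocks $f(\sqrt{A^TA})$ and $f(\sqrt{AA^T})$. Theorems 1 and 2 therefore embed both the columns and the rows of $A$.

## 4 Lower bounds

An algorithm may now choose its $Q\ge1$ queries adaptively and at random, and may process the replies arbitrarily.

### 4.1 Shift-invariant spaces

For a vector-valued polynomial $w$, put $(Bw)(\lambda)=(w(\lambda)-w(0))/\lambda$. A finite-dimensional space $\mathcal W$ of such polynomials is *shift-invariant* if $B\mathcal W\subseteq\mathcal W$. The operator $B$ is nilpotent on $\mathcal W$.

For a measure $\mu$ on $[-1,1]$, write $\|w\|_\mu^2=\int|w|^2d\mu$. For a signed measure $\sigma$, let $\|\sigma\|_{\mathcal W,\mu}$ be the Frobenius norm of the form $\int\langle w,w'\rangle\,d\sigma$ in a $\mu$-orthonormal basis of $\mathcal W$. If $\mu'\ge b\mu$, then $\|\sigma\|_{\mathcal W,\mu'}\le\|\sigma\|_{\mathcal W,\mu}/b$. Let $\omega$ be the law of $\cos\theta$ for $\theta$ uniform on $[0,\pi]$.

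We bound the Frobenius norm of point evaluation. First let $\mathcal U$ be shift-invariant of dimension $k$, with the Euclidean norm on coefficients. Evaluation at zero, $E_0$, satisfies $E_0^*E_0=I-B^*B$, and evaluation at $z$ is $E_z=E_0(I-zB)^{-1}$. For $|z|=1$ it follows that
$$E_z^*E_z=(I-zB)^{-1}+(I-\bar zB^*)^{-1}-I.$$
Since $B$ is nilpotent, $\|E_z\|_F^2=k$. Also $\|E_0\|_F^2\le k$.

To pass to the interval, use the Poisson expansion
$$\frac1{1-t\cos\theta}=\Psi(t)\sum_{j\in\mathbb Z}\Phi(t)^{|j|}e^{ij\theta},\qquad\Phi(t)=\frac{t}{1+\sqrt{1-t^2}},\quad\Psi(t)=\frac1{\sqrt{1-t^2}}.$$
This is an identity of power series in $t$, so we may substitute $B$. For $w\in\mathcal W$, the Fourier coefficients of $w(\cos\theta)$ are therefore $\hat w_j=(\Phi(B)^{|j|}\Psi(B)w)(0)$.

Put $u_w(z)=\sum_{j\ge0}\hat w_jz^j$. Then $Bu_w=u_{\Phi(B)w}$, so the polynomials $u_w$ form a shift-invariant space. The coefficient norm of $u_w$ is at most $\|w\|_\omega$, and $w(\cos\theta)=2\operatorname{Re}u_w(e^{i\theta})-u_w(0)$. We conclude:

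**Lemma 3.** *If $w_1,\dots,w_k$ is an $\omega$-orthonormal basis of a shift-invariant space, then $\sum_i|w_i(\lambda)|^2\le9k$ for all $\lambda\in[-1,1]$.*

### 4.2 What an adaptive algorithm can distinguish

Let $f$ be continuous with $|f|\le1$, and write $\rho(\nu)=(\int f^2d\nu)^{1/2}$. Let $\nu_\pm=\mu\pm\sigma$ be probability measures on $[-1,1]$, where $\mu$ has infinite support. Put $\rho_\pm=\rho(\nu_\pm)$. For a large constant $C_0$, assume
$$\rho_+-\rho_-\ge C_0(\epsilon\rho_++\delta),\qquad\delta\le\tfrac12,\qquad n\ge(2Q/\delta)^{C_0}.\tag{10}$$
Suppose that an algorithm makes $Q$ products and returns an $(\epsilon,\delta)$-embedding with high probability, for every $S$ with spectrum in the support of $\mu$.

Call $\mathcal W$ *admissible* if it is shift-invariant, has dimension at most $2Q$, and consists of $\mathbb R^Q$-valued polynomials of order at most $Q$. Put $\Theta=1+\sup\|\sigma\|_{\mathcal W,\mu}$, the supremum being over admissible spaces. We show that $\Theta^2\ge c\log n$.

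**Three input distributions.** By Carathéodory's theorem, replace each $\nu_\pm$ by a measure on at most $2Q+2$ points of its support, preserving $\rho_\pm$ and all moments up to order $2Q$. This does not change $\Theta$.

Give each atom $\lambda$ of $\mu$ an integer multiplicity $n_\lambda\ge\max\{\sqrt n,(1-\delta^2)n\mu(\lambda)\}$, with total $n$. This is possible by (10). Let $\Lambda$ be the corresponding diagonal matrix, and put
$$\mu'(\lambda)=n_\lambda/n,\qquad h(\lambda)=\frac{\sigma(\lambda)}{4\mu'(\lambda)},\qquad H=h(\Lambda).$$
Then $\|H\|\le1/2$ and $\operatorname{tr}H=0$.

The input is $S=U\Lambda U^T$. Under $P_0$, the matrix $U$ is Haar orthogonal. Let $\psi_\pm$ be the density of $\xi/\|\xi\|$ for $\xi\sim N(0,I\pm H)$, relative to the uniform law on the sphere. For a pair $x$, chosen later, $P_\pm$ is $P_0$ reweighted by $\psi_\pm(U^Tx)$.

Put $D=\int f^2d\sigma$, $a_0=\int f^2d\mu'$ and $a_\pm=a_0\pm D/4$. By (2), under $P_0,P_+,P_-$ the quantity $\|f(S)x\|^2$ is within $\delta^2$ of $a_0,a_+,a_-$ respectively, except with probability $Ce^{-cn\delta^4}\le n^{-\beta}$.

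These three numbers are at most $\rho_+^2+\delta^2$, and $\delta\le\rho_+$. A correct output thus has $\|\widetilde E^Tx\|^2$ within $C\rho_+(\epsilon\rho_++\delta)$ of the relevant number. This error is at most $D/10$ by (10), because $D\ge\rho_+(\rho_+-\rho_-)/2$. Consequently, the event
$$\big|\|\widetilde E^Tx\|^2-a_0\big|\le D/10\tag{11}$$
has probability at least $1-2n^{-\beta}$ under $P_0$, and at most $2n^{-\beta}$ under each of $P_\pm$.

**The explored space.** We enlarge the transcript, which includes the algorithm's coins. After $t$ queries it specifies $U^T$ on a subspace $V_t$ containing all queries and replies, with $V_0=\{0\}$.

The query $v_t$ lies in $V_{t-1}+\operatorname{span}(g_t)$ for some unit vector $g_t\perp V_{t-1}$. Reveal $U^Tg_t$, and then the reply $U(\Lambda U^Tv_t)$. Add $g_t$ and the reply to $V_{t-1}$ to obtain $V_t$. Each step reveals $U$ or $U^T$ on a vector determined by the past. By rotation invariance and induction, under $P_0$ the matrix $U$ remains uniform among orthogonal matrices consistent with the transcript.

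In particular, $U^Tg_t$ can be generated by projecting a fresh standard Gaussian vector $\gamma_t$ onto $(U^TV_{t-1})^\perp$ and normalizing. For an $\mathbb R^Q$-valued polynomial $w$ with components $w^{(i)}$, put $\Gamma w=\sum_iw^{(i)}(\Lambda)\gamma_i$. By induction, $U^TV_t=\Gamma\mathcal W_t$, where $\mathcal W_0=\{0\}$ and
$$\mathcal W_t=\mathcal W_{t-1}+\operatorname{span}(\mathbf i_t,\ \lambda w_t)\quad\text{for some }w_t\in\mathcal W_{t-1}+\operatorname{span}(\mathbf i_t).$$
Since $B\mathbf i_t=0$ and $B(\lambda w_t)=w_t$, the space $\mathcal W=\mathcal W_Q$ is admissible.

Let the $k\le2Q$ columns of $V$ be an orthonormal basis of $V_Q$. Put $Z=U^TV$ and $T=Z^THZ$. These matrices are determined by the transcript.

Let $\Gamma_\lambda$ be the block of $[\gamma_1\cdots\gamma_Q]$ belonging to the eigenvalue $\lambda$. We have $\mathbb E\|\Gamma_\lambda^T\Gamma_\lambda/n_\lambda-I\|_F^2=Q(Q+1)/n_\lambda$. By Markov's inequality and (10), with probability at least $0.9$ all these deviations have norm at most $\iota=1/(4Q)$.

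On that event, take a $\mu'$-orthonormal basis of $\mathcal W$. In operator norm, the matrix of $\langle\Gamma w,\Gamma w'\rangle/n$ is within $\iota$ of $I$. Likewise, the matrix of $\langle\Gamma w,H\Gamma w'\rangle/n$ is within $\iota$ of the matrix of the form $\sigma/4$. Since $\mu'\ge3\mu/4$,
$$\|T\|_F\le\tfrac43\big(\tfrac14\|\sigma\|_{\mathcal W,\mu'}+\iota\sqrt{2Q}\big)\le\Theta.$$

**Choosing the pair.** Take $\lfloor n/2\rfloor$ pairs with disjoint supports, and write $z=V^Tx$. These pairs are orthonormal, so $\sum_x\|z\|^2\le2Q$ and $\sum_x\|Tz\|^2\le\|T\|_F^2$. Let $\mathcal E$ be the event that (11) holds together with
$$n\|z\|^2\le60Q,\qquad n\|Tz\|^2\le30\Theta^2.\tag{12}$$
When $\|T\|_F\le\Theta$, each inequality in (12) fails for at most a tenth of the pairs. By averaging, some fixed pair $x$ has $P_0(\mathcal E)\ge1/2$. We use this pair to define $P_\pm$.

**Likelihood ratios.** Under $P_0$, given the transcript, $y=U^Tx$ is uniform on the unit sphere subject to $Z^Ty=z$. The likelihood ratio $\mathcal L_\pm$ of the transcript is the average of $\psi_\pm$ over this set. Equivalently, with $Z$ held fixed, it is the ratio at $z$ of the densities of $Z^Ty$ under $\psi_\pm$ and under the uniform law. We compute it in the coordinate $s=z/\sqrt{1-\|z\|^2}$, assuming (12).

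Let $\xi\sim N(0,I\pm H)$, $\Sigma=I\pm T$ and $a=Z^T\xi\sim N(0,\Sigma)$. Gaussian regression gives
$$(I-ZZ^T)\xi=Fa+\zeta,\qquad F=\pm(I-ZZ^T)HZ\Sigma^{-1},$$
with $\zeta$ independent of $a$ and $\|F\|\le1$. The covariance of $\zeta$ has norm at most $2$ and trace $n+O(Q)$. Hence $\|\zeta\|^2=n+O(Q+\sqrt n)$ with probability at least $1/2$.

We need the density of $a/\|Fa+\zeta\|$ at $s$. Fix such a $\zeta$. Since $\|s\|\le1/2$, the unique preimage of $s$ is $a=rs$, where $r>0$ solves $r=\|rFs+\zeta\|$. It satisfies $r=\sqrt n\,(1+O(\sqrt{Q/n}))$. Implicit differentiation shows that $s\mapsto rs$ has Jacobian $r^k/(1-\chi)$, where $\chi=\langle Fs,rFs+\zeta\rangle/r$ and $|\chi|\le\|s\|$.

Now $k\le2Q$, $n\|s\|^2=O(Q)$ and $n\ge Q^3$. Replacing $r$ by $\sqrt n$ therefore changes both $r^k$ and the Gaussian density at $rs$ by bounded factors. The density at $s$ is thus at least
$$c\,(n/2\pi)^{k/2}(\det\Sigma)^{-1/2}\exp(-ns^T\Sigma^{-1}s/2).$$
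Under the uniform law, the density is the multivariate Student density
$$\frac{\Gamma(n/2)}{\pi^{k/2}\,\Gamma((n-k)/2)}(1+\|s\|^2)^{-n/2}\le C(n/2\pi)^{k/2}e^{-n\|s\|^2/2},$$
where $\Gamma(\cdot)$ is the gamma function.

When we multiply the two likelihood ratios, the terms of first order in $T$ cancel:
$$\mathcal L_+\mathcal L_-\ge c\det(I-T^2)^{-1/2}\exp\big(-ns^T[(I-T^2)^{-1}-I]s\big)\ge c\,e^{-2n\|Ts\|^2}.$$
By (12), $\mathcal L_++\mathcal L_-\ge ce^{-C\Theta^2}$ on $\mathcal E$. Therefore
$$4n^{-\beta}\ge P_+(\mathcal E)+P_-(\mathcal E)\ge ce^{-C\Theta^2}.$$
Since $n$ is large by (10), we have proved:

**Lemma 4.** *Under the assumptions of this subsection, some admissible space $\mathcal W$ satisfies $\|\sigma\|_{\mathcal W,\mu}^2\ge c\log n$.*

### 4.3 A hard pair of measures

Let $[a]$ denote the unit mass at $a$. For $0<\tau\le1/2$, the measure $d\varpi=\tau\lambda^{-2}\mathbf 1_{|\lambda|>\tau}\,d\omega$ has mass $(2/\pi)\sqrt{1-\tau^2}<1$. For $0<t\le1$, put
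$$\mu=\frac{[0]+[\tau]+\varpi}{Z_0},\qquad\sigma=\frac{t\,([0]-[\tau])}{Z_0},$$
where $Z_0\in[2,3]$ makes $\mu$ a probability measure.

Let $\mathcal W$ be admissible, and put $\partial w=w(\tau)-w(0)=\tau(Bw)(\tau)$. The form of $\sigma$ is
$$-\frac t{Z_0}\big(\langle\partial w,w'(0)\rangle+\langle w(\tau),\partial w'\rangle\big).$$
Evaluation at $0$ or at $\tau$ has operator norm at most $\sqrt3$ on $(\mathcal W,\|\cdot\|_\mu)$. Hence $\|\sigma\|_{\mathcal W,\mu}\le Ct\|\partial\|_F$.

By Lemma 3, the form $\int_{|\lambda|\le\tau}|u|^2d\omega$ has trace at most $18Q\tau$ relative to $\|u\|_\omega^2$. It is therefore at most $\|u\|_\omega^2/2$ on a subspace $\mathcal V\subseteq\mathcal W$ of codimension at most $36Q\tau$. If $Bw\in\mathcal V$, then
$$\|Bw\|_\omega^2\le\frac2\tau\int|w-w(0)|^2d\varpi\le\frac{12}\tau\|w\|_\mu^2.$$
By Lemma 3 again, $\partial$ has squared Frobenius norm at most $\tau^2\cdot18Q\cdot12/\tau$ on $\{w:Bw\in\mathcal V\}$. The $\mu$-orthogonal complement has dimension at most $36Q\tau$, and $\|\partial\|\le2\sqrt3$. Thus $\|\sigma\|_{\mathcal W,\mu}^2\le Ct^2\tau Q$. Whenever (10) holds, Lemma 4 gives
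$$Q\ge\frac{c\log n}{t^2\tau}.\tag{13}$$

*Hölder weights:* Take $f(\lambda)=(r-|\lambda|^\alpha)_+$ with $4C_0\delta\le r\le\delta/(2\epsilon)$. Set $\tau=r^{1/\alpha}$ and $t=4C_0\delta/r$. Then $\rho_\pm=r\sqrt{(1\pm t)/Z_0}\le r$, and
$$\rho_+-\rho_-\ge rt/2=2C_0\delta\ge C_0(\epsilon\rho_++\delta).$$
So (13) gives $Q\ge c(r/\delta)^2r^{-1/\alpha}\log n$. The two extreme values of $r$ give the two terms of $Q_\alpha$.

*Thresholds:* Take $f=0$ on $[-1,0]$ and $f=1$ on $[\tau,1]$, linear in between, and reverse the sign of $\sigma$. The support of $\mu$ avoids $(0,\tau)$, and $\rho_+-\rho_-\ge t/3$. For $\delta=\epsilon$, we may take $t=6C_0\epsilon$.

In both cases, if $Q$ is below the bound stated next, the assumed size of $n$ implies the last condition of (10).

**Theorem 3.** *There is a constant $C$ such that the following hold for $\delta\le\epsilon\le1/C$.*

1. *If $n\ge\delta^{-C}$, there is an $\alpha$-Hölder $f$ for which any algorithm that returns an $(\epsilon,\delta)$-embedding with high probability on every input needs $\Omega(Q_\alpha)$ products.*
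2. *If $\delta=\epsilon$, $\tau\le1/2$ and $n\ge(\epsilon\tau)^{-C}$, the threshold weight needs $\Omega(\epsilon^{-2}\tau^{-1}\log n)$ products, even on inputs with no eigenvalue in $(0,\tau)$.*

## 5 One sketch for every weight function

Theorem 3 concerns the worst function in a class. We now compete with the best algorithm for each individual $f$.

Fix a budget $Q$, with $n$ as in (10). In this section, put $J=\lceil\log_2Q\rceil$ and $m=\lceil14\log_2n\rceil$. Let $\mathcal P_j$ be the scalar polynomials of order at most $2^j$. A *run of length $L$* is a sequence $g,Sg,\dots,S^Lg$ for a fresh standard Gaussian vector $g$. The sketch consists of:

- $d_j=\lceil Cm^2(J+1)Q/2^j\rceil$ runs of length $2^j$, for each $0\le j\le J$;
- $\lceil Cm\rceil$ pilot runs of length $\lceil CmQ\rceil$.

It uses $O(Q\log^4n)$ products and does not depend on $f$, $\epsilon$ or $\delta$.

### 5.1 Local polynomial approximation

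Let $K_0$ be a large absolute integer, and let $M\ge K_0$ be an integer. Put $N=mM$ and $\theta_i=\pi(i-\frac12)/N$ for $1\le i\le N$. The points $\pm\theta_i$ are $2N$ equally spaced points on the circle. Both $K=K_{M,m}$ and $K^2$ have degree below $2N$, so their translates by these points sum to constants, each at least $1$.

Normalize $K(\theta-\theta_i)+K(\theta+\theta_i)$ to obtain polynomials $\phi_i(\cos\theta)\ge0$ with $\sum_i\phi_i=1$. For nonnegative $u,v$ we have $u^2+v^2\le(u+v)^2\le2(u^2+v^2)$. Also $\sum_i\phi_i^2\ge1/N$. Hence, on $[-1,1]$,
$$b\le\sum_i\phi_i^2\le2b\quad\text{for some constant }b\ge1/(2N).\tag{14}$$

Let $\mathcal W$ be shift-invariant of dimension $k\le n$. Fix $i$, and put
$$a=\cos\theta_i,\qquad\tau=K_0/M,\qquad\Delta=\tau(\sin\theta_i+\tau).$$
The difference quotient $Rw=(w-w(a))/(\lambda-a)$ equals $B(I-aB)^{-1}w$, so $R$ preserves $\mathcal W$.

For $\lambda=\cos\theta$ with $\theta\in[0,\pi]$, write $v=|\theta-\theta_i|/\tau$. The formula for a difference of cosines gives
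$$c\,\tau v(\sin\theta_i+\tau v)\le|\lambda-a|\le\Delta\max(v,v^2).\tag{15}$$

By Lemma 3, the form $\int_{v\le1}|w|^2d\omega+\tau|w(a)|^2$ has trace at most $18k\tau$. It is therefore at most $\|w\|_\omega^2/2$ on a subspace $\mathcal V$ of codimension at most $36k\tau$. If $w,Rw\in\mathcal V$, then (15) gives
$$\|Rw\|_\omega^2\le2\int_{v>1}\frac{|w-w(a)|^2}{|\lambda-a|^2}\,d\omega\le\frac C{\Delta^2}\big(\|w\|_\omega^2+\tau|w(a)|^2\big)\le\frac{C_1^2}{\Delta^2}\|w\|_\omega^2,$$
with $C_1\ge1$ absolute.

Suppose now that $w,Rw,\dots,R^mw\in\mathcal V$. Then $\sup|R^mw|\le3\sqrt k\,(C_1/\Delta)^m\|w\|_\omega$ by Lemma 3. The Taylor polynomial $P$ of $w$ at $a$, of order $m-1$, satisfies $w-P=(\lambda-a)^mR^mw$. By (6) and (15), $\phi_i|\lambda-a|^m\le2(\pi\Delta/K_0)^m$. Taking $K_0\ge2\pi C_1$ gives $|\phi_i(w-P)|\le6\sqrt k\,2^{-m}\|w\|_\omega$. We have shown:

**Lemma 5.** *For each $i$, there is a subspace $\mathcal W_i\subseteq\mathcal W$ of codimension at most $Cmk/M$ with the following property. Each $w\in\mathcal W_i$ has a polynomial $P$ of order below $m$ with $|\phi_i(w-P)|\le n^{-10}\|w\|_\omega$ on $[-1,1]$. The order of $\phi_iP$ is below $mM$.*

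### 5.2 Comparing adaptive queries with runs

Let $\mu\ge\omega/n$ be a probability measure, and let $\mathcal W$ be admissible. Orthogonality here refers to $\mu$. For a unit vector $p\in\mathcal P_j$ orthogonal to $\mathcal P_{j-1}$, with $\mathcal P_{-1}=\{0\}$, define $Y_pw=\int pw\,d\mu$ on $\mathcal W$. We claim that
$$\|Y_p\|_F^2\le Cm^2Q/2^j.\tag{16}$$
For $2^j\le2K_0m$, this follows from $\|Y_p\|\le1$.

Otherwise, apply Lemma 5 with $M=\lfloor2^{j-1}/m\rfloor$. Since $p$ is orthogonal to $\phi_iP$, the map $Y_{p\phi_i}$ has norm at most $n^{-9}$ on $\mathcal W_i$. Let $\Pi_i$ project $\mathbb R^Q$ onto $Y_{p\phi_i}(\mathcal W_i^\perp)$. Its rank is at most $Cm^2Q/2^j$, and $\|(I-\Pi_i)Y_{p\phi_i}\|\le n^{-9}$.

Up to Frobenius error at most $1$, the map $Y_p=\sum_iY_{p\phi_i}$ therefore equals $w\mapsto\int p\,\Pi w\,d\mu$, where $\Pi(\lambda)=\sum_i\phi_i(\lambda)\Pi_i$. By Bessel's inequality, row by row, this map has squared Frobenius norm at most $\int p^2\|\Pi\|_F^2\,d\mu$. Each $\Pi(\lambda)$ is a convex combination of the $\Pi_i$, so (16) follows.

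Let $X$ represent the form $\sigma$ on $\mathcal P_J$, and let $O_j$ be the orthogonal projection onto $\mathcal P_j$. Then $\|\sigma\|_{\mathcal W,\mu}$ is the Frobenius norm of the compression of $X\otimes I$ to $\mathcal W$, and
$$X=\sum_{j=0}^J\big[O_jX(O_j-O_{j-1})+(O_j-O_{j-1})XO_{j-1}\big].$$
Each of the two terms at level $j$, after transposition if necessary, has its right singular vectors $p_l$ in $\mathcal P_j\ominus\mathcal P_{j-1}$. Its singular values satisfy $\sum_ls_l^2\le\|\sigma\|_{\mathcal P_j,\mu}^2$. Its compression has squared Frobenius norm at most $\sum_ls_l^2\|Y_{p_l}\|_F^2$. By (16), the triangle inequality and Cauchy–Schwarz,
$$\|\sigma\|_{\mathcal W,\mu}^2\le Cm^2(J+1)\sum_j\frac Q{2^j}\|\sigma\|_{\mathcal P_j,\mu}^2.$$

Assume from now on that some $Q$-product algorithm returns an $(\epsilon,\delta)$-embedding for $f$ with high probability on every input. By Lemma 4, any $\nu_\pm\ge\omega/n$ satisfying (10) obey
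$$\sum_jd_j\|\sigma\|_{\mathcal P_j,\mu}^2\ge C_2\log n.\tag{17}$$
The constant $C_2$ can be made arbitrarily large through the constant in $d_j$.

### 5.3 Reading distances from the sketch

Fix any input $S$ and any pair $x$. Let $\nu_x=\sum_l(\mathbf v_l^Tx)^2[\lambda_l]$. Each run supplies the Gaussian linear functional $p\mapsto x^Tp(S)g$, whose covariance is $\int pp'\,d\nu_x$. Rescale it and add independent artificial noise, to obtain a functional $\xi$ with covariance $\int pp'\,d\nu$, where
$$\nu=(1-1/n)\nu_x+\omega/n.$$
Note that $|\rho(\nu)-\rho|\le n^{-1/2}\le\delta$.

**Pilot estimate.** Apply Lemma 5 to $\mathcal P_J$ with $M=K_0\dim\mathcal P_J$. Split $p\in\mathcal P_J$ along the subspace of the lemma and its $\omega$-orthogonal complement. This shows that $\phi_ip$ is uniformly within $n^{-9}\|p\|_\nu$ of a fixed polynomial space $\mathcal A_i$ of dimension $O(m)$. All polynomials involved have order $O(mQ)$.

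Let $|u|_*^2$ be the average of $\xi(u)^2$ over the pilot runs. The sample covariance of $C(k+\log n)$ centered Gaussian vectors in dimension $k$ is within a factor $2$ of the true covariance, except with probability $n^{-\beta-10}$ [16, Theorem 4.6.1]. Hence, except with probability $n^{-\beta-8}$:

- $|u|_*^2$ is within a factor $2$ of $\|u\|_\nu^2$ on every $\mathcal A_i$;
- $|u|_*\le n\|u\|_\nu$ for all $u$ of the orders involved, by (2) applied to the trace of the sample covariance.

The approximation error thus changes each $|\phi_ip|_*$ by at most $n^{-8}\|p\|_\nu$. By (14), the computable form $G(p)=b^{-1}\sum_i|\phi_ip|_*^2$ satisfies
$$G(p)/8\le\|p\|_\nu^2\le8G(p)\quad\text{for all }p\in\mathcal P_J.\tag{18}$$

**Tests.** Condition on a pilot satisfying (18). Let $\mathcal N$ be the set of probability measures $\nu'\ge\omega/n$ that satisfy (18) in place of $\nu$. It is convex and weakly compact, and it contains $\nu$.

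Let $\Sigma_j(\nu')$ be the Gram matrix, under $\nu'$, of a fixed $G$-orthonormal basis of $\mathcal P_j$. Write $\Sigma(\nu')=(\Sigma_j(\nu'))_j$, and give such tuples the inner product $\langle A,A'\rangle=\sum_jd_j\operatorname{tr}(A_jA_j')$.

For a threshold $a>0$, consider the convex sets
$$\mathcal N_-=\{\nu'\in\mathcal N:\rho(\nu')\le a\},\qquad\mathcal N_+=\{\nu'\in\mathcal N:\rho(\nu')\ge a+2C_0(\epsilon a+\delta)\}.$$
Testing between them is trivial if either is empty. Otherwise, choose $\nu_\pm\in\mathcal N_\pm$ to minimize the norm of $A=\Sigma(\nu_+)-\Sigma(\nu_-)$.

If $C_0\epsilon\le1/2$, these measures satisfy (10). Their midpoint $\mu$ lies in $\mathcal N$, so $\|\sigma\|_{\mathcal P_j,\mu}\le4\|A_j\|_F$. By (17), $\langle A,A\rangle\ge(C_2/16)\log n$. By minimality and convexity, the functional $\langle A,\Sigma(\cdot)\rangle$ separates $\mathcal N_-$ from $\mathcal N_+$ with a gap of $\langle A,A\rangle$.

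Regard each level-$j$ run as the vector $\xi$ of its values on the basis of $\mathcal P_j$. Sum $\xi^TA_j\xi$ over all levels and runs. This Gaussian quadratic form has mean $\langle A,\Sigma(\nu)\rangle$. By (18), its matrix in standard Gaussian coordinates has operator norm at most $64$ and squared Frobenius norm at most $64\langle A,A\rangle$.

Compare the sum with the midpoint of the gap. By (2), when $\nu$ lies in either set, the test errs with probability at most $2e^{-c\langle A,A\rangle}\le n^{-\beta-10}$.

Run these tests for $a=\delta,2\delta,\dots,\lceil1/\delta\rceil\delta$, and let $\hat\rho$ be the first threshold at which $\mathcal N_-$ is selected. If no test errs, this threshold exists and
$$\hat\rho-\delta\le\rho(\nu)\le\hat\rho+2C_0(\epsilon\hat\rho+\delta).$$
Thus $|\hat\rho-\rho|\le C(\epsilon\rho+\delta)$. A union bound over pairs and thresholds, followed by Lemma 2, proves:

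**Theorem 4.** *Let $f$ be continuous with $|f|\le1$, let $\epsilon,\delta\le c$, and let $n\ge(2Q/\delta)^{C_0}$. Suppose that some adaptive algorithm with $Q$ products returns an $(\epsilon,\delta)$-embedding with high probability for every $S$. Then, for every $S$, the sketch above yields a $(C\epsilon,C\delta)$-embedding of dimension $O(\epsilon^{-2}\log n)$ with high probability. The sketch uses $O(Q\log^4n)$ products, and its design depends only on $n$ and $Q$.*

## 6 Conclusion

The cost of compressive spectral embedding need not be the product of filter order and embedding dimension. For Lipschitz weights and large matrices, it is $\Theta(\log n/(\epsilon\delta))$ matrix-vector products, a factor $1/\epsilon$ below the bound of [1]. Concatenating filtered random vectors attains this up to a factor $\log(1/\epsilon)$. For arbitrary continuous weights, a fixed schedule of many short runs and a few long ones is nearly optimal.

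Our optimality statements count products in exact arithmetic, and we make no running-time claim for the decoder of Theorem 4. The logarithmic gaps in Theorems 2 and 4, and at $\alpha=1/2$, remain open.

## References

[1] D. Ramasamy and U. Madhow, "Compressive spectral embedding: sidestepping the SVD," NIPS, 2015. arXiv:1509.08360.

[2] N. Tremblay, G. Puy, R. Gribonval and P. Vandergheynst, "Compressive spectral clustering," arXiv:1602.02018.

[3] J. Paratte and L. Martin, "Fast eigenspace approximation using random signals," arXiv:1611.00938.

[4] V. de Bassompierre, J.-C. Delvenne and L. Jacques, "Random wavelet features for graph kernel machines," arXiv:2602.15711.

[5] S. Heinrich, "Multilevel Monte Carlo methods," Large-Scale Scientific Computing, 2001; M. B. Giles, "Multilevel Monte Carlo path simulation," *Operations Research*, 2008.

[6] E. Hallman and D. Troester, "A multilevel approach to stochastic trace estimation," arXiv:2103.10516.

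[7] I. Han, H. Avron and J. Shin, "Stochastic Chebyshev gradient descent for spectral optimization," NeurIPS, 2018.

[8] Ş. Nacu and Y. Peres, "Fast simulation of new coins from old," *Annals of Applied Probability*, 2005.

[9] N. Linial, E. London and Y. Rabinovich, "The geometry of graphs and some of its algorithmic applications," *Combinatorica*, 1995.

[10] S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan, "Query lower bounds for log-concave sampling," arXiv:2304.02599.

[11] M. Dereziński, E. N. Epperly and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842.

[12] C. Musco, C. Musco, R. Shah, J. Urschel and N. West, "Spectral density estimation for normal matrices," arXiv:2605.31430.

[13] M. Simchowitz, A. El Alaoui and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," STOC, 2018.

[14] S. Rangan, P. Schniter and A. K. Fletcher, "Vector approximate message passing," *IEEE Transactions on Information Theory*, 2019.

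[15] D. L. Donoho, "Statistical estimation and optimal recovery," *Annals of Statistics*, 1994.

[16] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[17] A. Gilyén, Y. Su, G. H. Low and N. Wiebe, "Quantum singular value transformation and beyond," arXiv:1806.01838.

[18] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.
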